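# From Approximation to Training: One-Neuron Swaps Make Shallow XNet Near-Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Shallow networks with Cauchy activations (XNets) can approximate univariate analytic functions exponentially fast, and step functions root-exponentially fast. These are existence statements, and the training loss has arbitrarily bad local minima at every width. We prove that training attains the best approximation rate of **every** target once it may swap one neuron at a time.

For univariate and additive XNets of width $m\ge CN$, swaps converge linearly, from any initialization, to within a factor $1+O(N/m)$ of the smallest loss of an $N$-neuron network. Every local minimum above that level can be left along a continuous path on which the loss rises by a factor of only $1+O(1/m)$. This order is sharp.

The results require no smoothness of the target, no separation of the neurons and no bound on the weights. They also give a global guarantee for least-squares rational approximation.

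## 1 Introduction

An approximation theorem says that a good network exists, while an experiment reports the network that an optimizer found. The gap matters most for fast rates, where an additive optimization error of $m^{-1/2}$ would erase the whole advantage.

This gap is visible in the work of Li, Zheng and Xia [1] on shallow XNet, a sum of Cauchy neurons [2]

$$\phi(x)=\frac{\lambda_1(x-\mu)+\lambda_2}{(x-\mu)^2+s^2},\qquad s>0.$$

Their theorem concerns the existence of high-order approximants to analytic functions. Their experiments concern trained networks, including one for the Heaviside function, whose accuracy they relate to Newman's theorem [3]. We ask whether training can be guaranteed to deliver whatever rate approximation theory promises.

**Main theoretical result.** Let $\mathcal L_N$ be the best loss with $N$ neurons, and let $\kappa$ be the condition number of the loss in function space. A *swap* removes one neuron and inserts another. At width $m\ge C\kappa^2N$, after $t$ swaps from any $g_0$,

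$$\mathcal L(g_t)\le\Big(1+\frac{C\kappa^2N}{m}\Big)\mathcal L_N+e^{-t/(14\kappa N)}\mathcal L(g_0).$$

Here $C$ is absolute, and the procedure does not need to know $N$. The statement is Theorem 3.2, and Appendix A contains the proofs.

**Further results:**

- **Landscape:** bad local minima are enclosed by barriers of relative height $O(1/m)$, and this order is attained.
- **One spare neuron:** a stationary network of width $N+1$ that the swap does not improve is optimal up to a polynomial factor, compared with width $N$.
- **Discontinuities:** training reaches Newman's rate $e^{-c\sqrt m}$ on the Heaviside function.

**Scope.** We train centers, scales and output weights, and also the assignment of neurons to input coordinates. In several variables the model is therefore a Kolmogorov–Arnold layer with Cauchy edges. We do not treat freely rotating input directions, and we work with population losses.

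## 2 Related Work

**Cauchy and Rational Networks.** The theorems in [1, 2, 4, 5] concern expressivity. In one variable, the work of Peller, Pekarskii and Semmes characterizes the algebraic rates of best rational approximation [6, 7]. These results do not describe the training landscape.

**Least-Squares Rational Approximation.** The first-order conditions are classical [8]. Gradient methods [9] and the iterative rational Krylov algorithm (IRKA) [10] seek points that satisfy them. Global conclusions are known for special targets, such as rational functions of matching degree [11] and, asymptotically, algebraic functions [12]. Hankel-norm approximation [13] is globally solvable, but optimizes a different norm. We know of no earlier local search that is guaranteed, for all targets, to come within a constant factor of the best $L^2$ error using a constant multiple of the degree.

**Greedy Methods and Local Search.** Our insertion rule is the adaptive Fourier decomposition of Qian and Wang [14]. The standard greedy analysis [15] gives error $O(m^{-1/2})$ for absolutely summable expansions. Alternating insertion with removal is familiar in sparse optimization [16, 17], and we follow that outline. Those analyses need a bounded restricted condition number in the coefficients. For Cauchy neurons this number is infinite already for two neurons.

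**Landscapes of Shallow Networks.** Earlier barrier estimates [18, 19] are additive and decay algebraically with the width. Particle methods converge under overparameterization and nondegeneracy assumptions [20]. Our bounds are relative to the current loss, so they remain informative at exponentially small errors.

## 3 Theoretical Foundations of XNet Training

### 3.1 The Model and the Limitations of Gradient Descent

Let $\nu$ be the standard Cauchy distribution. The map $z=(x-i)/(x+i)$ carries $\nu$ to normalized arc length on the unit circle $\mathbb T$. Every real $G\in L^2(\nu)$ has a unique representation

$$G=b+\sqrt2\,\mathrm{Re}[zg(z)],\qquad b\in\mathbb R,\quad g\in H^2,\qquad \mathrm{Var}_\nu G=\|g\|^2,$$

where $H^2$ is the Hardy space of the disc $\mathbb D$. Up to an additive constant, a Cauchy neuron corresponds exactly to $g=c\,k_a$, where

$$k_a(z)=\frac1{1-\bar az},\qquad \mu+is=i\,\frac{1+a}{1-a},\qquad a\in\mathbb D,\ c\in\mathbb C.$$

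We write $e_a=\sqrt{1-|a|^2}\,k_a$ for the normalized neuron.

Hidden parameters $a_1,\dots,a_n$ are recorded by a Blaschke product $B=p/q$. Here $q=\prod(1-\bar a_kz)$, and $p$ is a unimodular multiple of $\prod(z-a_k)$. Varying the output weights gives the space

$$K_B=\{h/q:\ h\text{ a polynomial},\ \deg h<n\}=H^2\ominus BH^2 .$$

We allow repeated $a_k$, which only adds uniform limits of networks with the same number of neurons. The *width* of $g$ is the least degree of a $B$ with $g\in K_B$. We denote this $B$ by $B_g$.

An additive network $b+\sum_{i=1}^dG_i(x_i)$ corresponds to an element of $\mathcal H=(H^2)^d$. Widths add, products are taken coordinatewise, and boundary integrals are over $d$ copies of $\mathbb T$. Let $\mathcal X_m\subset\mathcal H$ consist of the networks of width at most $m$, and put $E_N(g)=\mathrm{dist}(g,\mathcal X_N)$.

A loss $\mathcal L:\mathcal H\to\mathbb R$ is **$\kappa$-conditioned** if for every $g$ there is $r_g\in\mathcal H$ with

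$$\|u\|^2\le\mathcal L(g+u)-\mathcal L(g)-2\,\mathrm{Re}\langle r_g,u\rangle\le\kappa\|u\|^2\qquad(u\in\mathcal H).\tag{1}$$

Such a loss has a unique minimizer $f\in\mathcal H$, the *target*. We subtract the minimum, so that $\mathcal L(f)=0$, and put $\mathcal L_N=\inf_{\mathcal X_N}\mathcal L$. Applying (1) at $f$, and then at $g$ with $u=-r_g/\kappa$, gives

$$\|g-f\|^2\le\mathcal L(g),\qquad\|r_g\|^2\le\kappa\,\mathcal L(g).\tag{2}$$

The basic example is the excess mean squared error, with the bias $b$ optimized. Independent Cauchy inputs give $\mathcal L(g)=\|f-g\|^2$ and $\kappa=1$. If the input density relative to $\nu^{\otimes d}$ lies in $[\alpha,\kappa\alpha]$, then (1) holds after division by $\alpha$. Section 4 covers bounded intervals.

Descent alone can fail, however wide the network is.

**Proposition 3.1 (Traps at Every Width).** *Let $d=\kappa=1$, $m\ge1$ and $0<\eta\le1$. There is a target with $\mathcal L_1\le\eta^2$ for which $\mathcal L$ has a local minimum on $\mathcal X_m$ with value in $[15/16,1]$. Every continuous path in $\mathcal X_m$ from this minimum to a smaller loss passes through a loss of at least $1+\eta^2/(6m)$.*

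See Appendix A.7 for the proof.

### 3.2 Training by Swaps

**(1) Removing a Neuron.** Simply deleting a neuron can destroy a network whose neurons cancel. For example, $z^{m-1}$ has width $m$, and deleting one of its coinciding neurons leaves a space orthogonal to it. We therefore let the other neurons adjust by an explicit rule.

For $\psi\in H^\infty$, let $T_\psi$ be the adjoint of multiplication by $\psi$ on $H^2$. Consider one coordinate $g\ne0$, with $B=B_g$. For $v\in K_B$ define

$$\tau(v)=\min\{\|\psi\|_\infty:\ T_\psi g=v\}.$$

If $g=\sum c_jk_{a_j}$ and $v=\sum v_jk_{a_j}$, the constraint reads $\psi(a_j)=\overline{v_j/c_j}$. This is a Nevanlinna–Pick problem, which reduces to an eigenvalue computation. For $v\neq0$ its solution is $\tau(v)\beta_v$, where $\beta_v$ is a Blaschke product of degree less than $\deg B$. *Pruning along $v$* replaces $g$ by its projection onto $K_{\beta_v}$, namely

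$$g^v=g-\beta_v\,v/\tau(v).\tag{3}$$

The width drops, and on $\mathbb T$ the change has modulus exactly $|v|/\tau(v)$.

We use only a small family of directions. Let $\mathcal V(B)$ consist of the normalizations in $H^2$ of

$$\frac{B-c}{\varpi},\qquad |c|\le1,\qquad \varpi\text{ a monic divisor of }p-cq\text{ of degree 1 or 2}.$$

This family has one complex parameter, with at most $(\deg B)^2$ members for each value. Let $\mathcal V(g)$ be its union over the nonzero coordinates of $g$. Pruning changes only the coordinate that contains $v$.

**(2) Inserting a Neuron.** Given a network $g$, put $B=B_g$ and refit the output weights, that is, minimize $\mathcal L$ over $K_B$. At the minimizer, the vector $r$ of (1) is orthogonal to $K_B$, so $r=BF$ with $F\in\mathcal H$. Add a neuron in the coordinate $i$ and at the point $a$ that maximize $\sqrt{1-|a|^2}\,|F_i(a)|$. Then refit again.

**(3) The Swap.** Fix a width budget $m$, and let $g\in\mathcal X_m$.

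1. If $g$ has width exactly $m$, prune along a $v\in\mathcal V(g)$ that minimizes $\mathcal L(g^v)$.
2. Insert one neuron.

Call the result $\mathsf S(g)\in\mathcal X_m$. Apart from finite choices, each of the two nonconvex searches is over a disc, whatever the width. We call $g$ *swap-stable* if $\mathcal L(\mathsf S(g))\ge\mathcal L(g)$.

**(4) New Result: Global Near-Optimality.**

**Theorem 3.2 (Global Near-Optimality of XNet Training).** *There is an absolute constant $C$ with the following property. Let $d,N\ge1$, let $\mathcal L$ be $\kappa$-conditioned, and let $m\ge C\kappa^2N$. Put*

$$\mathcal L^*=\Big(1+\frac{C\kappa^2N}{m}\Big)\mathcal L_N .$$

*(a) Every sequence in $\mathcal X_m$ with $\mathcal L(g_{t+1})\le\mathcal L(\mathsf S(g_t))$ satisfies*

$$\mathcal L(g_t)\le\mathcal L^*+e^{-t/(14\kappa N)}\mathcal L(g_0).$$

*In particular, every swap-stable network has loss at most $\mathcal L^*$.*

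*(b) For every $g\in\mathcal X_m$ and $\ell>\mathcal L^*$, there is a continuous path in $\mathcal X_m$ from $g$ to a network of loss at most $\ell$, along which the loss never exceeds $(1+C\kappa/m)\mathcal L(g)$.*

Part (a) permits any amount of loss-decreasing gradient training between swaps. By Proposition 3.1, the order $1/m$ in (b) cannot be improved.

*Sketch.* (1) After the existing neurons are projected out and $B$ is divided off, an $N$-neuron competitor still has width at most $N$. Insertion therefore gains a fraction $1/(\pi^2\kappa N)$ of the gap to $\mathcal L_N$. (2) Every network of width $m$ has on the order of $m$ pruning directions whose moduli barely overlap. (3) If half of them were expensive, a trace inequality would show that the network is far from $\mathcal X_N$. So pruning costs only a fraction $O(\kappa/m)$ of the loss, and the gain exceeds the cost. See Appendices A.1–A.5. □

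**(5) Stationary Points.** Let $\mathcal L(g)=\|f-g\|^2$. Call $g$ *stationary* if $f-g\in B_g^2\mathcal H$. For distinct neurons with nonzero output weights, this says that $f-g$ and its derivative vanish at each $a_k$. That is exactly the vanishing of the gradient in the parameters $(c_k,a_k)$ [8].

**Theorem 3.3 (Stationary Networks).** *Let $\mathcal L(g)=\|f-g\|^2$, and let $g$ be stationary of width $m$.*

*(a) For every $N$, we have $E_N(g)\le2E_N(f)$.*

*(b) If $m\ge2$ and $g$ is swap-stable in $\mathcal X_m$, then $\|f-g\|\le60\,m^{3/2}E_{m-1}(f)$.*

*(c) If $d=1$ and $f_R(z)=f(Rz)$ belongs to $H^2$ for some $R>1$, then $\|f-g\|\le\big(\tfrac{2R}{1+R^2}\big)^m\|f_R\|$.*

Part (a) says that a stationary network is as compressible as its target, up to a factor of two. Part (b) preserves the exact constant in the exponent of any exponential or root-exponential rate. Part (c) needs no swaps. The proof is in Appendix A.6.

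**(6) Comparison of Guarantees.**

Table 1: Guarantees for training Cauchy networks, with $\kappa=1$.

| Method | Targets | Guarantee |
|---|---|---|
| Descent or IRKA [9, 10] | All | Stationarity, upon convergence |
| Greedy growth [14, 15] | Summable expansions | Loss $O(1/m)$ |
| **Swaps (Theorem 3.2)** | **All** | Loss $(1+O(N/m))\mathcal L_N$ |
| **Swaps and stationarity (Theorem 3.3)** | **All** | Loss $O(m^3)\mathcal L_{m-1}$ |

*Remark 3.4.* By Lemma A.2, growth from the empty network without pruning gives loss at most $\mathcal L_N+e^{-m/(\pi^2\kappa N)}\mathcal L(0)$. That bound needs width of order $N\log(1/\varepsilon)$ for accuracy $\varepsilon$. Pruning removes the logarithm, and so preserves exponential rates.

## 4 Consequences for Benchmark Problems

Fix $\kappa$ and take $N=\lfloor m/(C\kappa^2)\rfloor\ge1$. By Theorem 3.2, $O(m\log(\mathcal L(g_0)/\varepsilon))$ swaps give loss at most $2\mathcal L_N+\varepsilon$.

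### 4.1 Function Approximation

**Smooth Targets.** If $E_N(f)=O(N^{-r})$, then $O(m\log m)$ swaps give error $O(m^{-r})$. This holds for every $r>0$. If $f$ is analytic on the closed disc, truncating its Taylor series gives $E_N(f)=O(e^{-cN})$. Then $O(m^2)$ swaps give an error exponentially small in $m$.

**The Heaviside Function.** For $N\ge5$, Newman's construction [3] gives a rational function of degree at most $N$ that is bounded by 2 on $[-1,1]$. It is within $3e^{-\sqrt N}$ of $\operatorname{sign}y$ for $e^{-\sqrt N}\le|y|\le1$. Substituting $y=2x/(1+x^2)$ gives a bounded real rational function of degree at most $2N$, hence of width at most $N$. The exceptional set has $\nu$-measure $O(e^{-\sqrt N})$, so $\mathcal L_N=O(e^{-\sqrt N})$. Thus $O(m^{3/2})$ swaps reach loss $O(e^{-c\sqrt m})$ from any initialization of bounded loss.

**Bounded Intervals.** Let $h$ be a target on $[-1,1]$, with error measured in the Chebyshev weight. Train on $h(\cos\vartheta)$, with $z=e^{i\vartheta}$. An $N$-neuron XNet in $x=\cos\vartheta$ has width at most $2N$ in $z$. Averaging the trained network over $\vartheta\mapsto-\vartheta$ does not increase its error. It turns $\mathrm{Re}[czk_a]$ into

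$$\mathrm{Re}\Big[c\,\frac{x-\bar a}{1+\bar a^2-2\bar ax}\Big],$$

which is one Cauchy neuron plus a constant, or a limit of such functions. The factor $1+O(N/m)$ therefore holds on the interval as well.

### 4.2 Linear Equations and Model Reduction

If $A$ is bounded and bounded below on $\mathcal H$, the residual loss $\|Ag-h\|^2$ satisfies (1) after scaling. Here $\kappa$ is the squared condition number of $A$.

For $d=\kappa=1$, minimizing over $\mathcal X_N$ is $H^2$ model reduction of a stable scalar linear system, with complex coefficients. For $0<\eta\le1$, swaps at order $O(N/\eta)$ converge to an error within a factor $1+\eta$ of the global optimum at order $N$.

## 5 Conclusion and Outlook

For univariate and additive Cauchy networks, every approximation rate is also a training rate, up to a constant factor in the width. Two properties of the activation make this possible. Projection preserves the form of the problem, and Pick interpolation removes a neuron while prescribing the modulus of the error.

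Free input directions, finite samples and the bit complexity of the two planar searches remain open. We have not optimized the constant $C$ or run experiments.

## A Theoretical Foundations

Throughout, $\lesssim$ hides only absolute constants.

### A.1 Model Spaces and the Pruning Path

The operators $T_\psi$ commute, and $K_B=\ker T_B$. Hence $T_\psi K_B\subset K_B$, and $T_\psi$ never increases width. The orthogonal projection onto $K_B$ is $P_B=I-BT_B$, so $\mathrm{dist}(g,K_B)=\|T_Bg\|$. We use three classical facts about a Blaschke product $B$ of degree $n\ge1$.

- **Minimal interpolation** (Schur, Pick; see [21]). Each nonzero coset of $BH^\infty$ has a unique element of least norm. It is a positive multiple of a Blaschke product of degree less than $n$.
- **Clark bases** [22]. The equation $B(a)=1$ has $n$ distinct roots on $\mathbb T$. The corresponding functions $(B-1)/(z-a)$ form an orthogonal basis of $K_B$.
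- **Riesz projection** [23]. The projection $P_-$ onto negative frequencies has norm $\sqrt2$ on $L^4(\mathbb T)$. Since $P_B\psi=BP_-(\bar B\psi)$, we have $\|P_B\psi\|_4\le\sqrt2\|\psi\|_4$ for $\psi\in H^\infty$.

Let $g\in H^2$ have width $n\geq1$, and let $B=B_g$. The set $\{\psi:T_\psi g=0\}$ is an ideal containing $BH^\infty$, so it is generated by a divisor of $B$. By minimality it equals $BH^\infty$. Counting dimensions, $\psi\mapsto T_\psi g$ is a conjugate-linear bijection from $H^\infty/BH^\infty$ onto $K_B$. Thus $\tau$ is a norm on $K_B$, the product $\beta_v$ is well defined, and (3) follows from the formula for $P_{\beta_v}$.

The map $v\mapsto\beta_v$ is odd, and it is continuous into $L^2$. Indeed, if $v_j\to v\ne0$, uniqueness forces every weak-star limit point of $\beta_{v_j}$ to equal $\beta_v$. Weak convergence of unimodular functions to a unimodular function is convergence in $L^2$. The family $\mathcal V(B)$ is compact, since $p-cq$ has degree $n$ and all its roots lie in $\overline{\mathbb D}$. So the minimum in the definition of a swap is attained.

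**Lemma A.1.** *There is a continuous path $(g_t)_{0\le t\le1}$ of width at most $n$ from $g$ to $g^v$, with $|g_t-g|=t|v|/\tau(v)$ on $\mathbb T$.*

*Proof.* Let $a_1,\dots,a_n$ be the zeros of $B$, and put $b_k=(z-a_k)/(1-\bar a_kz)$. For $t<1$, run Schur's recursion

$$\psi_0=t\beta_v,\qquad\gamma_k=\psi_{k-1}(a_k),\qquad\psi_{k-1}=\frac{\gamma_k+b_k\psi_k}{1+\bar\gamma_kb_k\psi_k}.$$

Each $\psi_k$ has supremum norm less than one, so the $\gamma_k$ lie in $\mathbb D$. They are continuous in $t$.

Replace $\psi_n$ by $1$ and run the recursion backwards. This gives a Blaschke product $\beta^t$ of degree $n$, continuous in $t$, with $\beta^t-t\beta_v\in BH^\infty$. The uniqueness argument above shows that $\beta^t\to\beta_v$ in $L^2$ as $t\to1$. Take $g_t=P_{\beta^t}g=g-t\beta^tv/\tau(v)$ and $g_1=g^v$. □

### A.2 The Gain from Insertion

**Lemma A.2.** *Put $\theta=1/(\pi^2\kappa N)$. If $g^+$ is obtained from $g$ by insertion, then $\mathcal L(g^+)\le\mathcal L(g)$ and*

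$$\mathcal L(g^+)\le(1-\theta)\mathcal L(g)+\theta\mathcal L_N .$$

*Proof.* **Step 1: Correlation with one neuron.** For $F\in\mathcal H$ put $\gamma(F)=\max_{i,a}\sqrt{1-|a|^2}\,|F_i(a)|$. The maximum exists because $e_a\to0$ weakly as $|a|\to1$. We claim that

$$|\langle F,\rho\rangle|\le\pi\sqrt N\,\gamma(F)\,\|\rho\|\qquad(\rho\in\mathcal X_N).\tag{4}$$

This is a case of the rational Bernstein inequalities [6, 7], and we include the Hankel-operator proof. By Cauchy–Schwarz over the coordinates, it suffices to take $d=1$.

Let $d\sigma=(1-|z|^2)^{-1/2}dA/\pi$ on $\mathbb D$. Since $1-e^{-s}\ge se^{-s}$,

$$\omega_j:=\int|z|^{2j}d\sigma=\int_0^\infty\frac{e^{-(j+1)s}}{\sqrt{1-e^{-s}}}\,ds\le\sqrt{\frac{\pi}{j+1/2}}.$$

By convexity of the integrand below,

$$\sum_{j+k=n}\omega_j\omega_k\le\pi\int_0^{n+1}\frac{dt}{\sqrt{t(n+1-t)}}=\pi^2.$$

Hence the kernel

$$H(z,w)=\frac{z\rho(z)-w\rho(w)}{z-w}=\sum_{j,k\ge0}\hat\rho(j+k)z^jw^k$$

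has norm at most $\pi\|\rho\|$ in $L^2(\sigma\otimes\sigma)$. If $\rho=h/q$, then $q(z)q(w)H(z,w)$ is a polynomial of degree less than $N$ in each variable. So $H$ has rank at most $N$. Its Schmidt decomposition and Cauchy–Schwarz give

$$\int|H(z,z)|\,d\sigma\le\pi\sqrt N\|\rho\|.$$

Comparing Taylor coefficients shows that $\langle F,\rho\rangle=\int_{\mathbb D}F(z)\overline{H(z,z)}\,dA/\pi$. This proves (4).

**Step 2: Projecting out the existing neurons.** Let $B=B_g$, let $\tilde g$ be the refitted network, and write $r=r_{\tilde g}=BF$ and $\gamma=\gamma(F)$. For $\rho\in\mathcal X_N$, the function $T_B(\rho-\tilde g)=T_B\rho$ has width at most $N$ and norm at most $y:=\|\rho-\tilde g\|$. By (4),

$$|\langle r,\rho-\tilde g\rangle|=|\langle F,T_B\rho\rangle|\le\pi\sqrt N\gamma y.$$

The lower bound in (1) now gives

$$\mathcal L(\rho)\ge\mathcal L(\tilde g)-2\pi\sqrt N\gamma y+y^2\ge\mathcal L(\tilde g)-\pi^2N\gamma^2 .$$

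Insertion enlarges $K_B$ by the unit vector $u=B_ie_a$ in coordinate $i$, and $|\langle r,u\rangle|=\gamma$. The upper bound in (1) gives

$$\mathcal L(g^+)\le\mathcal L(\tilde g)-\gamma^2/\kappa\le(1-\theta)\mathcal L(\tilde g)+\theta\mathcal L_N.$$

Finally, $\mathcal L(\tilde g)\le\mathcal L(g)$. □

### A.3 Localized Pruning Directions

**Lemma A.3.** *For every Blaschke product $B$ of degree $n\ge1$, there are $v_1,\dots,v_M\in\mathcal V(B)$ with $M\gtrsim n$ and $\big\|\sum_j|v_j|\big\|_2\lesssim\sqrt M$.*

*Proof.* For a dyadic arc $I$ of normalized length $|I|$, define the cell

$$Q_I=\{z:\ z/|z|\in I,\ \ |I|/2<1-|z|\le|I|\},$$

and assign $0$ to $Q_{\mathbb T}$. The cells partition $\mathbb D$ and are indexed by a binary tree.

**Step 1: A level set that meets many cells.** The zeros of $B$ may coincide, so we pass to another level set, as in a Frostman shift. Let $D_a$ be the disc of radius $(1-|a|)/8$ about $a$, and put $Q^*=\bigcup_{a\in Q}D_a$. Each cell meets only boundedly many sets $Q^*$.

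If $|B(a)|<1/2$, the estimate $|B'(z)|\le1/(1-|z|)$ gives $|B|<3/4$ on $D_a$. By Bloch's theorem, $B(D_a)$ contains a disc of radius $\gtrsim(1-|a|)|B'(a)|$. Since $\mathrm{area}(Q)\lesssim(1-|a|)^2$ for $a\in Q$,

$$\int_{Q\cap\{|B|<1/2\}}|B'|^2dA\lesssim\mathrm{area}\big(B(Q^*)\cap\tfrac34\mathbb D\big).$$

The left sides sum to $\pi n/4$, because $B$ is $n$-to-one. Therefore some $c$ with $|c|<3/4$ belongs to $\gtrsim n$ of the sets $B(Q^*)$. For this $c$, the level set $B^{-1}(c)$ meets $n'\gtrsim n$ cells. Choose one of its points in each. If $n'=1$, any single member of $\mathcal V(B)$ proves the lemma, so assume $n'\ge2$.

**Step 2: Pairing the points.** Form $M=\lfloor n'/2\rfloor$ disjoint pairs so as to minimize the total length of the tree paths joining partners. These paths share no edge, since otherwise exchanging partners would shorten the total. In particular, each vertex lies on at most three paths. To the pair $a,a'$ assign the unit vector $v\in\mathcal V(B)$ proportional to

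$$\frac{B-c}{(z-a)(z-a')}.$$

**Step 3: A pointwise bound.** Suppose $\delta=1-|a|\le1-|a'|$, and put $\Delta=|a-a'|+1-|a'|$. On $\mathbb T$ we have $1/4\le|B-c|\le2$. On the arc whose cell contains $a$, we have $|z-a|\lesssim\delta$ and $|z-a'|\lesssim\Delta$. So the displayed function has norm $\gtrsim1/(\sqrt\delta\,\Delta)$, and

$$|v(z)|\lesssim\frac{\sqrt\delta\,\Delta}{|z-a||z-a'|}\qquad(z\in\mathbb T).$$

The larger factor in the denominator is at least $\Delta/4$. Also $\Delta\lesssim|J|$, where $J$ is the smallest common ancestor of the two arcs. It follows that $|v|\lesssim w_a+w_{a'}$, where

$$w_a(z)=\frac{\sqrt{1-|a|}}{|z-a|}\min\Big(1,\frac{|J|}{|z-a|}\Big).$$

Put $\chi_I(z)=|I|^{-1/2}(1+\mathrm{dist}(z,I)/|I|)^{-2}$. Let $I_0\subset\dots\subset I_l=J$ be the chain of arcs that starts with $a\in Q_{I_0}$. Note that $\mathrm{dist}(z,I_0)\le2|z-a|$. There are two cases.

- If $|z-a|\le|J|$, then $|I_k|/2<|z-a|\le|I_k|$ for some $k$, and $w_a(z)\lesssim2^{-k/2}\chi_{I_k}(z)$.
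- If $|z-a|>|J|$, then $w_a(z)\lesssim2^{-l/2}\chi_J(z)$.

The same holds for $a'$. Consequently

$$|v|\lesssim\sum_{I\in\text{path}}2^{-k(I)/2}\chi_I,$$

where $k(I)$ is the tree distance from $I$ to the nearer end of the path.

**Step 4: Summation.** Each path has at most two vertices with a given value of $k(I)$. By Step 2,

$$\sum_j|v_j|\lesssim\sum_{k\ge0}2^{-k/2}\sum_{I\in\mathcal F_k}\chi_I,$$

where each $\mathcal F_k$ is a set of at most $2M$ distinct dyadic arcs. It remains to prove the standard estimate $\|\sum_{I\in\mathcal F}\chi_I\|_2\lesssim\sqrt{\#\mathcal F}$ (compare [24]).

Let $h\ge0$ have Hardy–Littlewood maximal function $h^*$. Then

$$\int h\chi_I\lesssim|I|^{1/2}\inf_Ih^*\le\int h^*\,|I|^{-1/2}\mathbf 1_I.$$

The arcs through a given point have distinct dyadic lengths, so

$$\Big(\sum_{I\in\mathcal F}|I|^{-1/2}\mathbf 1_I\Big)^2\lesssim\sum_{I\in\mathcal F}|I|^{-1}\mathbf 1_I .$$

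The right side has integral $\#\mathcal F$. Cauchy–Schwarz, the bound $\|h^*\|_2\lesssim\|h\|_2$ and duality finish the proof. □

### A.4 The Cost of Pruning

**Lemma A.4.** *There is an absolute constant $C_1\ge1$ with the following property. If $g$ has width $m\ge C_1N$ and $r\in\mathcal H$, then some $v\in\mathcal V(g)$ satisfies*

$$\frac1{\tau(v)}\le\frac{C_1E_N(g)}{\sqrt m},\qquad\int|r||v|\le\frac{C_1\|r\|}{\sqrt m}.$$

*Proof.* **Step 1: A trace inequality.** Let $v_1,\dots,v_n\in\mathcal V(g)$, and put $S=\|\sum_j|v_j|\|_2$ and $\tau=\max_j\tau(v_j)$. We claim that

$$n\le S\big(\sqrt N+\tau E_N(g)\big).\tag{5}$$

Choose $\psi_j$ with $T_{\psi_j}g=v_j$ and $\|\psi_j\|_\infty\le\tau$. By inner–outer factorization, write $v_j=\xi_j\zeta_j$ with bounded analytic factors and $|\xi_j|=|\zeta_j|=|v_j|^{1/2}$ on $\mathbb T$. All three functions are set to zero outside the coordinate of $v_j$. For $h\in\mathcal H$ define the $n\times n$ matrix

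$$\Gamma(h)_{jk}=\langle h,\psi_j\xi_j\zeta_k\rangle .$$

It has three properties.

- We have $\Gamma(g)_{jk}=\langle v_j,\xi_j\zeta_k\rangle$. So the diagonal entries equal one, and $|\Gamma(g)_{jk}|^2\le\int|v_j||v_k|$. Thus $\Gamma(g)$ has trace $n$ and Frobenius norm at most $S$.
- For $\rho\in\mathcal X_N$, we have $\Gamma(\rho)_{jk}=\langle T_{\psi_j\xi_j}\rho,\zeta_k\rangle$. The first arguments lie in $K_{B_\rho}$, so $\Gamma(\rho)$ has rank at most $N$.
- For any $h$, the matrix $\Gamma(h)$ is a boundary integral of rank-one matrices with trace norms at most $\tau|h|\sum_j|v_j|$. So its trace norm is at most $\tau S\|h\|$.

Let $\Pi$ be the orthogonal projection onto the range of $\Gamma(\rho)$. Then

$$n=\operatorname{tr}\Pi\,\Gamma(g)+\operatorname{tr}(I-\Pi)\,\Gamma(g-\rho)\le\sqrt N\,S+\tau S\|g-\rho\|.$$

Taking the infimum over $\rho$ proves (5).

**Step 2: Choosing the direction.** Apply Lemma A.3 in each nonzero coordinate. This gives $M\gtrsim m$ vectors with $\|\sum_j|v_j|\|_2\le\Lambda\sqrt M$, where $\Lambda$ is absolute. For $C_1$ large, $\sqrt N\le\sqrt M/(4\Lambda)$.

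Order the vectors by increasing $\tau(v_j)$, and apply (5) to the first $n=\lceil M/2\rceil$. We obtain

$$\tau(v_j)E_N(g)\ge\frac{\sqrt M}{4\Lambda}\qquad(j\ge n).$$

There are at least $M/2$ such indices, and $\sum_j\int|r||v_j|\le\Lambda\sqrt M\|r\|$. One of them therefore satisfies $\int|r||v_j|\le2\Lambda\|r\|/\sqrt M$. □

### A.5 Proof of Global Near-Optimality

*Proof of Theorem 3.2.* Put

$$C=24\pi^2C_1^2,\qquad\theta=\frac1{\pi^2\kappa N},\qquad\delta=\frac{C\kappa^2N}{4m}\le\frac14 .$$

Then $\mathcal L^*=(1+4\delta)\mathcal L_N$ and $\theta\delta=6C_1^2\kappa/m$.

**Step 1: Pruning.** Let $g$ have width $m$. By (2),

$$E_N(g)\le E:=\sqrt{\mathcal L(g)}+\sqrt{\mathcal L_N},\qquad\|r_g\|\le\sqrt\kappa\,E.$$

Take $v$ from Lemma A.4 with $r=r_g$. For every $u\in\mathcal H$ with $|u|\le|v|/\tau(v)$ on the boundary, (1) gives

$$\mathcal L(g+u)\le\mathcal L(g)+\frac{3C_1^2\kappa E^2}{m}\le\mathcal L(g)+\theta\delta\big(\mathcal L(g)+\mathcal L_N\big).\tag{6}$$

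This bound applies to $g^v$, and to the whole path of Lemma A.1. The direction chosen by the swap gives a loss no larger than $\mathcal L(g^v)$. If $g$ has width less than $m$, no pruning takes place and the bound is trivial.

**Step 2: One swap.** Put $\theta'=\theta(1-\delta)$, so that $\theta'\ge1/(14\kappa N)$. Lemma A.2 and (6) give

$$\mathcal L(\mathsf S(g))\le(1-\theta')\mathcal L(g)+\theta(1+\delta)\mathcal L_N\le(1-\theta')\mathcal L(g)+\theta'\mathcal L^*.\tag{7}$$

The last step uses $1+\delta\le(1-\delta)(1+4\delta)$. Iterating (7) proves (a). For a swap-stable network, apply (a) to the constant sequence.

**Step 3: The path.** Suppose $\mathcal L(g)>\ell$, so that $\mathcal L(g)\ge\mathcal L_N$. If $g$ has width $m$, follow the path of Lemma A.1 for the direction in Step 1. By (6), the loss on it is at most

$$(1+2\theta\delta)\mathcal L(g)\le(1+C\kappa/m)\mathcal L(g).$$

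Then follow the straight segment to the result of insertion. Both ends lie in one space $K_B\subset\mathcal X_m$, and by convexity the loss on the segment does not exceed its initial value.

The endpoint obeys the bound (7), so its loss is smaller than $\mathcal L(g)$. Finitely many repetitions reach loss at most $\ell$. This proves (b). □

### A.6 Stationary Networks

*Proof of Theorem 3.3.* Write $B=B_g$.

**(a)** It suffices to treat one coordinate and then add squares. Fix $\rho\in K_A$, where $A$ is a Blaschke product of degree at most $N$.

Let $\varphi,\psi\in H^\infty$. The product $P_B\varphi\cdot P_B\psi$ lies in $K_{B^2}$, and it differs from $\varphi\psi$ by an element of $BH^2$. Since $g\perp BH^2$ and $f-g\perp K_{B^2}$,

$$\langle g,\varphi\psi\rangle=\langle f,P_B\varphi\cdot P_B\psi\rangle .$$

If $P_AP_B\varphi=0$, the product lies in $AH^2$ and is orthogonal to $\rho$. Hölder's inequality and the $L^4$ bound for $P_B$ then give

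$$|\langle g,\varphi\psi\rangle|\le2\|f-\rho\|\,\|\varphi\|_4\|\psi\|_4.\tag{8}$$

We choose $\varphi$ by the antipodal method of [25]; see also [26]. Apply the pruning construction to $z^N$, which has width $N+1$. This gives an odd continuous map $v\mapsto\beta_v$ from the sphere $S^{2N+1}$ to Blaschke products of degree at most $N$.

Fix $\eta>0$ and put $u_v=T_{\beta_v}g\in K_B$. Let $w_v$ be the outer function with $|w_v|^2=|u_v|+\eta$ on $\mathbb T$ and $w_v(0)>0$. It is even in $v$, and continuous in $v$ for locally uniform convergence. The projection $P_B$ depends only on finitely many derivatives at points of $\mathbb D$. Hence $v\mapsto P_AP_B(\beta_vw_v)$ is an odd continuous map into a space of real dimension at most $2N$. By the Borsuk–Ulam theorem it vanishes at some $v$.

For this $v$, use $\varphi=\beta_vw_v$ and $\psi=u_v/w_v$ in (8). The left side is $\|u_v\|^2$, and $\|\varphi\|_4\|\psi\|_4\le\|u_v\|+\eta$. Therefore

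$$E_N(g)\le\|u_v\|\le2\|f-\rho\|+\eta .$$

Let $\eta\to0$ and take the infimum over $\rho$.

**(b)** Let $\rho\in\mathcal X_{m-1}$. In some coordinate $i$, the product $\beta=B_{\rho_i}$ has smaller degree than $B_i$. Put $w=T_\beta g_i$, so that $\|w\|\le\|g-\rho\|$.

If $\|\psi\|_\infty<1$, Rouché's theorem shows that $\beta-\psi$ has only $\deg\beta$ zeros, so it is not divisible by $B_i$. Hence $\tau(w)\ge1$. Expand $w$ in the normalized Clark basis $(v_j)$, which is contained in $\mathcal V(B_i)$. This gives $1\le\sqrt m\,\|w\|\max_j\tau(v_j)$.

Put $E=E_{m-1}(f)$. Taking the infimum over $\rho$ and using (a), we find $v\in\mathcal V(g)$ with $\|g-g^v\|\le2\sqrt m\,E$.

Let $\varepsilon=\|f-g\|$ and $\theta=1/(\pi^2(m-1))$. Swap-stability and Lemma A.2 give

$$\varepsilon^2\le(1-\theta)(\varepsilon+2\sqrt m\,E)^2+\theta E^2 .$$

Taking square roots, $\varepsilon\le(1-\theta/2)\varepsilon+3\sqrt m\,E$. So $\varepsilon\le6\pi^2m^{3/2}E\le60\,m^{3/2}E$.

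**(c)** The function $F=T_Bf=(f-g)/B$ has norm $\|f-g\|$. By stationarity it vanishes at the $m$ zeros of $B$, counted with multiplicity. Comparing Taylor coefficients gives $F_R=T_{B(\cdot/R)}f_R$, so $\|F_R\|\le\|f_R\|$.

Thus $F_R$ has $m$ zeros in $|z|<1/R$. Dividing by their Blaschke factors preserves its $H^2$ norm. On $|z|=1/R$, each factor has modulus at most $2R/(1+R^2)$. Taking the $L^2$ mean over that circle proves (c). □

### A.7 Traps at Every Width

*Proof of Proposition 3.1.* Put $g_0=\eta z^{m-1}$ and $R=\eta/(2\sqrt m)$. A Blaschke product $\beta$ satisfies $\sum|\hat\beta(j)|^2=1$ and $\sum j|\hat\beta(j)|^2=\deg\beta$. So if $\deg\beta<m$,

$$\|T_\beta g_0\|^2=\eta^2\sum_{j<m}|\hat\beta(j)|^2\ge\eta^2/m=4R^2.\tag{9}$$

We claim that $\mathcal K=\{g\in\mathcal X_m:\|g-g_0\|\le R\}$ is compact. Take a sequence $g_n\in\mathcal K\cap K_{B_n}$ with $\deg B_n=m$. Along a subsequence, $B_n$ converges locally uniformly to a Blaschke product $\beta$, and $\|T_\beta g_0\|\le R$. By (9), $\deg\beta=m$, so no zero approaches $\mathbb T$. The denominators of the $g_n$ therefore stay away from zero on $\mathbb T$, and their numerators are bounded polynomials of bounded degree. A further subsequence converges in $\mathcal K$.

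Take $f=e_a+g_0$. Then $\mathcal L_1\le\eta^2$, and

$$\mathcal L(g)=1+\|g-g_0\|^2+2\,\mathrm{Re}\langle e_a,g_0-g\rangle .$$

Since $e_a\to0$ weakly as $|a|\to1$, we can choose $a$ so that the last term is at most $R^2/4$ in modulus on $\mathcal K$. Now $\mathcal L(g_0)=1$, whereas $\mathcal L(g)\ge1+3R^2/4$ for $g\in\mathcal K$ with $\|g-g_0\|=R$.

A minimizer over $\mathcal K$ is thus a local minimum on $\mathcal X_m$, with value in $[1-R^2/4,1]\subset[15/16,1]$. Any path to a smaller loss must leave $\mathcal K$. It therefore meets a loss of at least $1+3R^2/4\ge1+\eta^2/(6m)$. □
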